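\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lema}{Lemma}
\newtheorem{propA}{Proposition}
\renewcommand{\thelema}{A\arabic{lema}}
\renewcommand{\thepropA}{A\arabic{propA}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Haus}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\n}{\mathbf{n}}

\begin{document}

\title{\bf On recovering the law of a random spectrum, or of a random set, from small Hausdorff balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The visual distance $\Haus$ of Cholaquidis, Cuevas and Fraiman compares two non-negative upper semicontinuous functions through the Hausdorff distance between their hypographs. We ask whether the law of a random function can be recovered from the laws of its visual distances to fixed functions, taken one at a time. We prove that it can, with no assumption on the law. It is enough to know the probabilities of small balls centered at spectra made of finitely many sticks. The same holds for functions of several variables and for random compact subsets of $\R^m$, $m\geq2$, with finite sets as centers. The result for functions fails if the radii are bounded below, or if the centers must lie in the supports of the laws. The proof uses curvature to separate the two inclusions that define a Hausdorff ball. As applications we obtain a Cram\'er--Wold theorem for visual distances and a two-sample test that is consistent against every alternative.
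\end{abstract}

\noindent\textit{Key words}: Hausdorff metric, measures determined by balls, random sets, functional data analysis.

\section{Introduction: the information carried by distances}

Many statistical procedures for functional data use the observations only through their distances to other functions. When a metric is chosen for such a procedure, one would like to know whether two different populations can look alike through it.

\citet{ccf} proposed a metric for curves with narrow peaks, such as mass spectra. On the space $\cE$ of non-negative upper semicontinuous (USC) functions on $[0,1]$, they let $\Haus(f,g)$ be the Hausdorff distance between the hypographs of $f$ and $g$. They showed that $(\cE,\Haus)$ is complete and separable and that its closed balls are compact, and they used it for nearest neighbor classification. They also called for a study of the probability measures on this space.

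\subsection{The question and its motivation}

Let $X$ be a random spectrum. For each reference spectrum $f$, the distance $\Haus(f,X)$ is a real random variable. \emph{Do the laws of these variables, taken one at a time, determine the law of $X$?} In other words, is a probability measure on $\cE$ determined by its values on balls?

The space $\cE$ is not a vector space, and evaluation at a point is not $\Haus$-continuous. Distances to reference spectra are thus natural substitutes for one-dimensional projections, and we are asking for an analogue of the Cram\'er--Wold theorem. The topological properties of $\cE$ do not settle the matter, since \citet{davies} found two different probability measures on a compact metric space that agree on all balls. We will see that $\cE$ contains isometric copies of such spaces.

Nevertheless the answer is affirmative, even if only small balls are used. Section \ref{main} states this result and its counterpart for random compact sets, and discusses its limits and some earlier work. Section \ref{appl} gives statistical consequences, and Section \ref{conclu} mentions open questions. All proofs are in the Appendix.

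\section{Small balls determine the distribution}\label{main}

We allow functions of $p\geq1$ variables. For a non-empty closed set $F\subset\R^{p+1}$, let $d_F(z)$ be the Euclidean distance from $z$ to $F$, and let $F^\eps=\{d_F\leq\eps\}$. The space $\cK$ of non-empty compact subsets of $\R^{p+1}$ carries the Hausdorff metric $d_H$, characterized by
\begin{equation}\label{ball}
d_H(K,L)\leq\eps\quad\Longleftrightarrow\quad K\subset L^\eps\ \text{ and }\ L\subset K^\eps.
\end{equation}
Let $\cE$ be the space of non-negative USC functions on $[0,1]^p$, and put
\[
H_g=\{(t,y):t\in[0,1]^p,\ 0\leq y\leq g(t)\},\qquad \Haus(f,g)=d_H(H_f,H_g).
\]
The \emph{dilation} $g^\eps\in\cE$ is the function with hypograph $H_g^\eps\cap([0,1]^p\times[0,\infty))$. We have $g^0=g$ and $\Haus(g^\eps,g^r)\leq|\eps-r|$. A \emph{stick spectrum} is an element of $\cE$ that vanishes outside a finite subset of $(0,1)^p$.

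\begin{thm}\label{thm}
Let $I\subset(0,\infty)$ be a Borel set of positive Lebesgue measure, with essential infimum $r_0$.
\begin{itemize}
\item[(a)] Let $X_1,X_2$ be random elements of $\cE$ such that
\[
\Prob\big(\Haus(f,X_1)\leq\eps\big)=\Prob\big(\Haus(f,X_2)\leq\eps\big)
\]
for every stick spectrum $f$ and every $\eps\in I$. Then $X_1^{r_0}$ and $X_2^{r_0}$ have the same law.
\item[(b)] Let $X_1,X_2$ be random elements of $\cK$ such that
\[
\Prob\big(d_H(K,X_1)\leq\eps\big)=\Prob\big(d_H(K,X_2)\leq\eps\big)
\]
for every finite $K\in\cK$ and every $\eps\in I$. Then $X_1^{r_0}$ and $X_2^{r_0}$ have the same law.
\end{itemize}
In particular, for any $r>0$, a Borel probability measure on $(\cE,\Haus)$ or on $(\cK,d_H)$ is determined by its values on the balls of radius less than $r$.
\end{thm}

Some comments may help to interpret the statement.
\begin{itemize}
\item[(i)] No continuity, convexity or moment condition is imposed. Only the marginal laws of the distances are used. (Their joint laws determine the measure in any separable metric space.)
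\item[(ii)] The radius acts as a resolution. Any interval of radii starting at $r_0$, however short, determines the whole law of the object dilated by $r_0$.
\item[(iii)] The difficulty lies in the second inclusion in (\ref{ball}). The probabilities of the events $K\subset L^\eps$ alone would give the law of $L^\eps$ by inclusion--exclusion, as in the uniqueness part of Choquet's theorem \citep{molchanov}. To separate the two inclusions, we add to $K$ a tiny cluster of points that measures mean curvature. In the limit, the first inclusion returns the curvature of the boundary of $L^\eps$. The second one can only return $1/\eps$, the curvature of a spherical hole of radius $\eps$, because its other contributions cancel by an Euler characteristic identity. For almost every $\eps$, the boundary of $L^\eps$ has this particular curvature almost nowhere.
\end{itemize}

The next result shows that the theorem needs both small radii and centers that are not values of the data.

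\begin{prop}\label{sharp}
Let $p=1$.
\begin{itemize}
\item[(a)] For every $r>0$ there are two different probability measures on $\cE$, with two atoms each, that agree on all balls of radius at least $r$.
\item[(b)] There are a compact set $\mathcal D\subset\cE$ and mutually singular probability measures $P_0,P_1$ on $\mathcal D$ that agree on all balls centered in $\mathcal D$.
\end{itemize}
\end{prop}

Part (b) is the construction of \citet{davies}, with parameters chosen so that it fits isometrically into $\cE$.

\subsection{Some related literature}

\citet{pt} proved that finite measures on a separable Banach space are determined by their values on all balls. Their theorem uses large radii; see \citet{bl} for a discussion of this point and for reconstruction from small balls under Federer's condition that the metric be directionally limited. General characterizations of the spaces in which balls determine measures are studied by \citet{vd1,vd2}, who also stresses that the property need not pass to subspaces. Thus it does not help to embed $\cE$ or $\cK$ in a Banach space.

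In statistics the property underlies the ball divergence of \citet{pan}, the metric distribution functions of \citet{wang} and the distance profiles of \citet{dcm}. The basic identification theorem of \citet{wang} assumes a directionally limited metric. That of \citet{dcm} assumes that a power of the metric has strong negative type. Under either hypothesis, balls centered in the supports suffice. By Proposition \ref{sharp}(b), neither hypothesis holds in $\cE$, and hence neither holds in $\cK$.

We know of no earlier proof of Theorem \ref{thm} for either space, even with all centers and all radii allowed.

\section{Applications to inference with functional data}\label{appl}

Here $p=1$, and $f_1,f_2,\dots$ is an enumeration of the stick spectra with rational locations and heights. The first two corollaries also hold in $\cK$, with the same proofs, if the $f_j$ are replaced by the finite sets of rational points.

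\medskip
\noindent\textit{Convergence in distribution}

Since closed balls in $\cE$ are compact, Theorem \ref{thm} yields a Cram\'er--Wold device that needs no separate tightness condition.

\begin{cor}\label{cw}
Random elements $X_n$ of $\cE$ converge in distribution to $X$ if and only if $\Haus(f_j,X_n)$ converges in distribution to $\Haus(f_j,X)$ for each $j$.
\end{cor}

\noindent\textit{The two-sample problem}

Take iid samples of size $n$ from laws $P_0$ and $P_1$ on $\cE$. Let $F^{0}_{n,j}$ and $F^{1}_{n,j}$ be the empirical distribution functions of their distances to $f_j$, and put
\[
\Delta_n=\sum_{j=1}^n2^{-j}\sup_{\eps\geq0}\big|F^{0}_{n,j}(\eps)-F^{1}_{n,j}(\eps)\big|.
\]

\begin{cor}\label{test}
Let $0<\alpha<1$. The test that rejects $P_0=P_1$ when $\Delta_n>\alpha^{-1}\sqrt{2\pi/n}$ has level at most $\alpha$ for every $n$. Its power tends to one whenever $P_0\neq P_1$.
\end{cor}

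\noindent\textit{Nearest neighbors}

The $k$-NN classifier only uses balls centered at the observation to be classified. \citet{ccf} showed that it is consistent in $\cE$ for a dense class of distributions, by means of the Besicovitch condition of \citet{cg}. Proposition \ref{sharp}(b) shows that this class cannot be enlarged to all distributions. Davies's space was used in this way by \citet{kumari}. We break ties at random, without favoring either label.

\begin{cor}\label{knn}
There is a binary classification problem in $\cE$ with Bayes error $0$ in which the $k$-NN classifier has expected error $1/2$ for every sample size $n$ and every $k\leq n$.
\end{cor}

\section{Concluding remarks}\label{conclu}

Comparing spectra with a fixed library of stick spectra loses no information about their distribution, although balls centered at the data may do so. Our method leaves three questions open. First, it averages over the radius, so we do not know whether an arbitrary sequence of radii tending to zero suffices. Second, it needs to know the radius, so it does not tell whether the mean distances $\E\,\Haus(f,X)$ determine the law. Third, it uses almost everywhere differentiability and gives no rate. A quantitative version would be needed to study the power of the test in Corollary \ref{test}.

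\section*{Appendix}

\noindent\textbf{Notation and auxiliary results}

\medskip
Let $e$ be the upward unit vector of $\R^{p+1}$, and let $V_t$ be the vertical line over $t\in\R^p$. We treat two cases together.
\begin{itemize}
\item[(K)] $L\in\cK$, $\Omega=\R^{p+1}$, $\Theta$ is the unit sphere, and $[Z]=Z$.
\item[(E)] $L=H_g$ with $g\in\cE$, $\Omega=(0,1)^p\times(0,\infty)$, $\Theta$ is the set of unit vectors with $\theta\cdot e>0$, and $[Z]=\{z-he:z\in Z,\ h\geq0\}$.
\end{itemize}

We use Alexandrov's theorem: a finite convex function has a second order Taylor expansion at almost every point. We also use the following consequence of the coarea formula: the preimage under $d_L$ of a null subset of $(0,\infty)$ is null. See \citet{eg} for both theorems.

Since $|z|^2-d_L(z)^2$ is convex, almost every $z\notin L$ admits an expansion
\begin{equation}\label{taylor}
d_L(z+v)=r+\n\cdot v+\tfrac12\,v\cdot\Lambda v+o(|v|^2).
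\end{equation}
We call such points \emph{regular}, and regard $r=d_L(z)$, $\n$ and $\Lambda$ as functions of $z$. A regular point has a unique nearest point $\pi(z)=z-r\n$ in $L$, and $|\n|=1$. Let $\kappa(z)$ be $-1/p$ times the trace of the quadratic form $\Lambda$ on $\n^\perp$.

\begin{lema}\label{curv}
For every $L\in\cK$, we have $\kappa(z)\neq1/d_L(z)$ for almost every $z\notin L$.
\end{lema}

\begin{proof}
Otherwise equality holds on a compact set $F$ of regular points with positive volume. Suppose that $z,z'\in F$ and that $z'$ lies strictly between $\pi(z)$ and $z$. Then $d_L(z+v)\leq d_L(z'+v)+|z-z'|$, with equality at $v=0$. Hence $\n(z)=\n(z')$ and $\Lambda(z)\leq\Lambda(z')$, so $\kappa(z)\geq\kappa(z')$. This contradicts $d_L(z)>d_L(z')$, so there is no such pair.

For $0<s<1$ let $\Phi_s(z)=sz+(1-s)\pi(z)$, which is continuous on $F$. The only nearest point of $L$ to $\Phi_s(z)$ is $\pi(z)$. By the preceding paragraph, the compact sets $\Phi_s(F)$ are therefore pairwise disjoint. The definition of a nearest point gives $(\pi(z)-\pi(z'))\cdot(z-z')\geq0$, and so $|\Phi_s(z)-\Phi_s(z')|\geq s|z-z'|$. Thus uncountably many disjoint compact sets have positive volume, which is impossible.
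\end{proof}

The next lemma is the classical additivity of the Euler characteristic, due to Hadwiger \citep[see][]{klee}, in a version for open sets.

\begin{lema}\label{euler}
If $U_1,\dots,U_m\subset\R^p$ are open and convex and $\sum_jc_j\ind_{U_j}=0$, then $\sum_jc_j\ind\{U_j\neq\emptyset\}=0$.
\end{lema}

\begin{proof}
For $p=1$ apply the linear functional $\phi\mapsto\phi(-\infty)+\sum_t(\phi(t+)-\phi(t))$, which equals $1$ on the indicator of any non-empty open interval. For $p>1$, induction applied to the slices $\{x_1=t\}$ gives $\sum_jc_j\ind_{I_j}=0$, where $I_j$ is the projection of $U_j$ on the first axis. Now use the case $p=1$.
\end{proof}

The following proposition separates the two inclusions in (\ref{ball}).

\begin{propA}\label{key}
In case (K) or (E), let $L$ be random. On the same probability space, let $G$ be a random non-empty closed set and let $\varphi(\eps)$, $\eps>0$, be a bounded, jointly measurable real process. Put
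\[
c(Z,\eps)=\ind\{L\subset(G\cup[Z])^\eps\}.
\]
Suppose that, for each non-empty finite $Z\subset\Omega$,
\begin{equation}\label{hyp}
\E\big(\varphi(\eps)\,\ind\{Z\subset L^\eps\}\,c(Z,\eps)\big)=0\quad\text{for almost every }\eps.
\end{equation}
Then
\begin{equation}\label{front}
\E\int_{\Omega\setminus L}\psi(z,\n,r)\,\varphi(r)\,c(\{z\},r)\,dz=0
\end{equation}
for every bounded Borel function $\psi(z,\theta,\eps)$ that vanishes for $\theta\notin\Theta$ and for $z$ outside a bounded set.
\end{propA}

\begin{proof}
\textit{Step 1: probes.} It suffices to treat functions $\psi$ that vanish for $\theta$ outside a small open cap $\Theta_0\subset\Theta$. Choose linear isometries $R_\theta:\R^p\to\theta^\perp$ depending continuously on $\theta\in\Theta_0$. Let $e_1,\dots,e_p$ be the standard basis of $\R^p$, let $N=\{0,\pm e_1,\dots,\pm e_p\}$, and put
\[
\tau(v)=\frac1p\sum_{i=1}^p(v_{e_i}+v_{-e_i}-2v_0),\qquad v\in\R^N.
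\]
Until Step 4, fix a continuous $\psi$ with compact support in $\Omega\times\Theta_0\times(0,\infty)$ and a box $J=\prod_{x\in N}[a_x,b_x]$, with $a_x<b_x$, such that
\begin{equation}\label{avoid}
\tau(v)\neq1/\eps\quad\text{whenever }v\in J\text{ and }(z,\theta,\eps)\in\operatorname{supp}\psi.
\end{equation}
Fix also $M>0$, and define two finite subsets of $\R^p\times\R$ by
\[
A=\{(x,a_x):x\in N\}\cup\{(\pm2e_i,-M):i\leq p\},\qquad A'=\{(x,b_x):x\in N\}.
\]
For $(z,\theta,\eps)\in\operatorname{supp}\psi$ and small $\eta>0$, we place these sets in $\Omega$ by the map
\[
T(x,y)=z+\eta R_\theta x+\eta^2y\,\theta.
\]
Constants $C$, and those implicit in $O(\cdot)$, may depend on $\psi,J,M$ but not on $L,G$. Let
\[
D_\eta=\sum_{S\subset A'}(-1)^{|S|}\,\ind\{T(A\cup S)\subset L^\eps\}\,c(T(A\cup S),\eps).
\]
By (\ref{hyp}) and Fubini's theorem,
\begin{equation}\label{zero}
\eta^{-p-2}\,\E\iiint\psi(z,\theta,\eps)\,\varphi(\eps)\,D_\eta\,dz\,d\theta\,d\eps=0.
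\end{equation}
Call the probe \emph{critical} if $c(TA,\eps)=0$ and $c(T(A\cup A'),\eps)=1$. Since $c$ is monotone in its first argument, $D_\eta=D'_\eta+D''_\eta$, where
\[
D'_\eta=\ind\{TA\subset L^\eps,\ TA'\cap L^\eps=\emptyset\}\,c(TA,\eps),\qquad
D''_\eta=D_\eta\,\ind\{\text{the probe is critical}\}.
\]
We find the limit of each contribution to (\ref{zero}) as $\eta\to0$. For the first we integrate over $(\theta,\eps)$ with $z$ fixed. For the second we integrate over $z$ with $(\theta,\eps)$ fixed.

\medskip
\textit{Step 2: the term $D'_\eta$.} Fix $L$ and $G$, and suppose $D'_\eta\neq0$. The points $T(0,a_0)\in L^\eps$ and $T(0,b_0)\notin L^\eps$ show that $|\eps-d_L(z)|\leq C\eta^2$. In particular $d_L(z)$ is bounded away from zero, and we may assume that $z$ is regular. For $x=\pm e_i$ we have
\[
\eps<|T(x,b_x)-\pi(z)|=r+\eta\,\n\cdot R_\theta x+O(\eta^2).
\]
Hence $\theta$ is within $C\eta$ of $\n$ or of $-\n$. This gives the uniform bound
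\begin{equation}\label{dom}
\eta^{-p-2}\iint|\psi|\,D'_\eta\,d\theta\,d\eps\leq C.
\end{equation}
For fixed $z$ and small $\eta$, the vector $\theta$ cannot be near $-\n$, since (\ref{taylor}) would then give $d_L(T(0,b_0))<d_L(T(0,a_0))$. So only points with $\n\in\Theta_0$ contribute to the limit.

We claim that for almost every such $z$, and all sufficiently small $\eta$,
\begin{equation}\label{stable}
c(TA,\eps)=c(\{z\},r)\quad\text{whenever }|\eps-r|\leq C\eta^2\text{ and }TA\subset L^\eps.
\end{equation}

In case (K), let $\gamma(z)=\sup\{d_G(w):w\in L\setminus\{\pi(z)\}\}$, with $\sup\emptyset=0$. This equals $\max_Ld_G$ unless $\pi(z)$ is the unique maximizer. So $\gamma$ takes at most two values, and $\gamma(z)\neq r$ for almost every $z$. If $\gamma(z)>r$, some point of $L$ is at distance greater than $r$ from $G\cup\{z\}$, and both sides of (\ref{stable}) vanish. If $\gamma(z)<r$, the right side is $1$ and $G^\eps\supset L\setminus\{\pi(z)\}$. Then $G^\eps$ also contains $\pi(z)$, unless this point is isolated in $L$. If it is isolated, $L^\eps$ coincides near $z$ with the ball $\{\pi(z)\}^\eps$, so $TA\subset L^\eps$ implies $\pi(z)\in(TA)^\eps$. Thus the left side is $1$.

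In case (E), write $z=(t,y)$. Every $w\in L\cap V_t^r$ has height less than $y$. Indeed, otherwise the point of $L$ at height $y$ on the vertical line through $w$ would be $\pi(z)$, contradicting $\n\cdot e>0$. Hence $d_{[\{z\}]}=d_{V_t}$ on $L\cap V_t^r$, and
\begin{equation}\label{strip}
c(\{z\},r)=\ind\{L\subset(G\cup V_t)^r\}.
\end{equation}
Let $\gamma(t)=\max_Ld_{G\cup V_t}$. The function $y\mapsto d_L(t,y)$ is non-decreasing on $[0,\infty)$, so it takes the value $\gamma(t)$ with positive derivative at most once. We may therefore assume $\gamma(t)\neq r$. Then $\max_Ld_{G\cup[\{z\}]}$ is strictly on the same side of $r$ as $\gamma(t)$, and (\ref{stable}) follows by continuity.

Now substitute $\eps=r+\eta^2\alpha$ and $\theta=\sqrt{1-\eta^2|\beta|^2}\,\n-\eta R_{\n}\beta$, where $(\alpha,\beta)$ ranges over a bounded subset of $\R\times\R^p$. Then $d\theta\,d\eps=\eta^{p+2}(1+o(1))\,d\beta\,d\alpha$. Also $\n\cdot R_\theta x=(\n-\theta)\cdot R_\theta x=\eta\,\beta\cdot x+o(\eta)$, so (\ref{taylor}) gives
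\begin{equation}\label{v}
d_L(T(x,y))-\eps=\eta^2\big(y-v_x+o(1)\big),\qquad
v_x=\alpha-\beta\cdot x-\tfrac12\,R_{\n}x\cdot\Lambda R_{\n}x.
\end{equation}
For almost every $z$, the number $r$ is a Lebesgue point of $\varphi$. By (\ref{dom}), (\ref{stable}) and dominated convergence, the contribution of $D'_\eta$ to (\ref{zero}) tends to
\begin{equation}\label{limit}
\E\int_{\Omega\setminus L}\psi(z,\n,r)\,\varphi(r)\,c(\{z\},r)
\iint\ind\big\{(v_x)_{x\in N}\in J,\ \min_{i,\pm}v_{\pm2e_i}\geq-M\big\}\,d\alpha\,d\beta\,dz.
\end{equation}

\medskip
\textit{Step 3: the term $D''_\eta$ contributes nothing in the limit.}

\smallskip
\textit{(a) Localization.} Say that a point $w$ is \emph{polar} if
\[
w=z+\eps\theta+\eta R_\theta u+\eta^2s\,\theta\quad\text{with }u,s=O(1).
\]
We need two facts.

First, a point $w\in[T(A\cup A')]^\eps$ with $(w-z)\cdot\theta\geq\eps-C\eta^2$ is polar. Indeed, $|w+he-q|\leq\eps$ for some $q\in T(A\cup A')$ and $h\geq0$, with $h=0$ in case (K). The component of $w+he-q$ along $\theta$ is at least $\eps-O(\eta^2)+h\,e\cdot\theta$. In case (E), $e\cdot\theta$ is bounded away from zero on the support of $\psi$. So $h=O(\eta^2)$, and the component orthogonal to $\theta$ is $O(\eta)$.

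Second, every $w\in[TA']^\eps\setminus[TA]^\eps$ is polar. In case (K), write $w=z+R_\theta\omega+\sigma\theta$. For $(x,y)\in A\cup A'$,
\[
|w-T(x,y)|^2=|w-z|^2-2\eta\,\omega\cdot x+O(\eta^2).
\]
The point $w$ is closer to some $T(x,b_x)$ than to any of the points $T(\pm2e_i,-M)$. Since $\omega\cdot x\leq\|\omega\|_\infty$, while $\omega\cdot(\pm2e_i)=2\|\omega\|_\infty$ for some choice of sign and index, this forces $\omega=O(\eta)$. The inequalities $|w-T(x,b_x)|\leq\eps<|w-T(x,a_x)|$ then give $\sigma=\eps+O(\eta^2)$. In case (E), some $\tilde w=w+he$ with $h\geq0$ lies in $(TA')^\eps$, and the upward ray from $w$ misses $(TA)^\eps$. By the case just treated, $\tilde w$ is polar. Therefore $\tilde w-C\eta^2e$ is within $\eps$ of $T(0,a_0)$ for a large enough $C$. So $h<C\eta^2$, and $w$ is polar.

Fix $L,G,\theta,\eps$ and put $W=L\setminus G^\eps$. If $W$ is empty, no probe is critical. Otherwise let $w_*\in\overline W$ maximize $w\cdot\theta$, and put $z_*=w_*-\eps\theta$. For a critical probe, $\overline W\subset[T(A\cup A')]^\eps$, and $W$ contains a polar point by the second fact. By the first fact $w_*$ is polar, that is,
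\begin{equation}\label{zz}
z=z_*+\eta R_\theta\xi+\eta^2\zeta\,\theta,\qquad|\xi|,|\zeta|\leq C.
\end{equation}
We have $dz=\eta^{p+2}d\xi\,d\zeta$ and $|D''_\eta|\leq2^{|A'|}$. By dominated convergence it suffices to prove the following: for fixed $L,G$, almost every $(\theta,\eps)$, every $\xi$ and almost every $\zeta$, the product $\psi D''_\eta$ vanishes at the point (\ref{zz}) for all small $\eta$.

Suppose instead that it is non-zero along a sequence $\eta\to0$, to which we now restrict attention. The probes are then critical, and passing to the limit gives
\begin{equation}\label{inside}
z_*\in\Omega,\qquad\overline W\subset[\{z_*\}]^\eps.
\end{equation}

\smallskip
\textit{(b) Outside a null set of $(\theta,\eps)$, we have $d_L(z_*)<\eps$.} In case (E) this always holds, since $L$ contains the point below $w_*$ at the height of $z_*$. In case (K), suppose $d_L(z_*)=\eps$. By (\ref{inside}), $\overline W$ lies on the sphere with center $z_*$ and radius $\eps$.

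If $W$ has at least two points, it lies on exactly one sphere of its affine hull. The radius $\rho$ of that sphere does not depend on $\theta$. The projection of $\eps\theta=w_*-z_*$ on the direction space of the hull has length $\rho$. If the hull is not all of $\R^{p+1}$, this confines $\theta$ to a null set. If it is, then $\rho=\eps$. This happens for at most one $\eps$, because the sets $L\setminus G^\eps$ are nested and a set that affinely spans $\R^{p+1}$ lies on at most one sphere.

If $W=\{w_*\}$, then $w_*$ is one of the countably many isolated points of $L$. Using polar coordinates around each of them, we may discard a null set of $(\theta,\eps)$ and assume that $z_*$ is regular. Then $L^\eps$ coincides near $z_*$ with the ball $\{w_*\}^\eps$. For a critical probe, $TA$ misses this ball. So $D_\eta=0$ for small $\eta$, contrary to our assumption.

We may thus assume $d_L(z_*)<\eps$. For small $\eta$ the whole probe lies in $L^\eps$, and
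\begin{equation}\label{alt}
D''_\eta=-\sum_{S\subset A'}(-1)^{|S|}\,\ind\{W\not\subset[T(A\cup S)]^\eps\}.
\end{equation}

\smallskip
\textit{(c) The shape of $W$ near $w_*$.} The support function $h_W(v)=\sup_{w\in W}w\cdot v$ is convex and homogeneous. So for almost every $\theta$ it has a second order expansion at $\theta$, with gradient $w_*$. Let
\[
W_\eta=\{(u,s):w_*+\eta R_\theta u+\eta^2s\,\theta\in W\}.
\]
Expanding $h_W(\theta+\eta R_\theta k)$, we find a symmetric matrix $Q\geq0$ such that
\begin{equation}\label{supp}
\sup_{(u,s)\in W_\eta}(s+k\cdot u)\longrightarrow\tfrac12\,k\cdot Qk\qquad\text{for all }k\in\R^p.
\end{equation}
By (\ref{inside}), $h_W(v)\leq z_*\cdot v+\eps|v|$ for $v$ near $\theta$, with equality at $\theta$. Hence $Q\leq\eps\,\mathrm{Id}$. We draw two consequences from (\ref{supp}).
\begin{itemize}
\item[1)] Any subsequential limit $(u,s)$ of points of $W_\eta$ satisfies $u=Qk$ and $s\leq-\frac12k\cdot Qk$ for some $k$. Indeed, the quadratic function $k\mapsto\frac12k\cdot Qk-k\cdot u$ is bounded below by $s$, and we take a minimizer.
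\item[2)] For each $k$, the point $(Qk,-\frac12k\cdot Qk)$ is a limit of points of $W_\eta$. Indeed, choose $(u_\eta,s_\eta)\in W_\eta$ with $s_\eta+k\cdot u_\eta\to\frac12k\cdot Qk$. Applying (\ref{supp}) at $k+l$ gives $\limsup l\cdot u_\eta\leq l\cdot Qk+\frac12l\cdot Ql$ for all $l$. Taking $l=\pm\delta e_i$ with $\delta\downarrow0$ shows that $u_\eta\to Qk$, and the limit of $s_\eta$ follows.
\end{itemize}

\textit{(d) Cancellation.} Let $q=(x,y)\in A\cup A'$, and let $w$ have bounded coordinates $(u,s)\in W_\eta$. In both cases the nearest point of $[\{Tq\}]$ to $w$ is $Tq$, and
\[
|w-Tq|=\eps+\eta^2\Big(s-\zeta-y+\frac{|u-\xi-x|^2}{2\eps}+o(1)\Big).
\]
Accordingly, define
\[
\ell_q(k)=\frac{|Qk-\xi-x|^2}{2\eps}-\frac{k\cdot Qk}2-y,\qquad
\lambda_S=\sup_k\min_{q\in A\cup S}\ell_q(k).
\]
Each $\ell_q$ is concave, since $0\leq Q\leq\eps\,\mathrm{Id}$. So the sets
\[
U_S=\{k:\ell_q(k)>\zeta\text{ for all }q\in A\cup S\}
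\]
are open and convex.

If $\zeta<\lambda_S$, then 2) shows that $W\not\subset[T(A\cup S)]^\eps$ for small $\eta$. Conversely, suppose this non-inclusion holds along a subsequence. The uncovered points are polar by (a), so their coordinates in $W_\eta$ are bounded, and 1) gives $\zeta\leq\lambda_S$. Thus, if $\zeta$ is none of the finitely many $\lambda_S$, formula (\ref{alt}) becomes, for small $\eta$,
\[
D''_\eta=-\sum_{S\subset A'}(-1)^{|S|}\,\ind\{U_S\neq\emptyset\}.
\]
Now $\sum_S(-1)^{|S|}\ind_{U_S}$ is the indicator of the set of $k$ with $\ell_q(k)>\zeta$ for $q\in A$ and $\ell_q(k)\leq\zeta$ for $q\in A'$. For such a $k$, the vector $(\ell_{(x,0)}(k)-\zeta)_{x\in N}$ would belong to $J$, and $\tau$ takes the value $1/\eps$ at this vector. By (\ref{avoid}) there is no such $k$. Lemma \ref{euler} gives $D''_\eta=0$, the desired contradiction.

\medskip
\textit{Step 4: conclusion.} By (\ref{zero}) and Steps 2 and 3, the quantity (\ref{limit}) is zero. In (\ref{v}) we have
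\begin{equation}\label{ab}
\alpha=v_0,\qquad\beta_i=\tfrac12(v_{-e_i}-v_{e_i}),\qquad\tau\big((v_x)_{x\in N}\big)=\kappa(z).
\end{equation}
In particular $(\alpha,\beta)$ is uniformly bounded in (\ref{limit}), and we may let $M\to\infty$.

Let $\Sigma$ be the signed measure on $\Omega\times\Theta_0\times(0,\infty)\times\R^N$ defined by
\[
\int\Psi\,d\Sigma=\E\int_{\{z\in\Omega\setminus L:\ \n\in\Theta_0\}}\iint
\Psi\big(z,\n,r,(v_x)_{x\in N}\big)\,\varphi(r)\,c(\{z\},r)\,d\alpha\,d\beta\,dz.
\]
It has locally finite variation by (\ref{ab}). We have shown that it annihilates $\psi\otimes\ind_J$ whenever (\ref{avoid}) holds. Hence it vanishes on the open set $\{\tau(v)\neq1/\eps\}$. By (\ref{ab}) and Lemma \ref{curv}, the complement of this set is $|\Sigma|$-null. So $\Sigma=0$. To obtain (\ref{front}), multiply $\psi$ by the indicator of $(\alpha,\beta)\in[0,1]^{p+1}$, which is a function of $v$ by (\ref{ab}), and integrate against $\Sigma$.
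\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm}}

\medskip
Let $\mu_1,\mu_2$ be the laws of $X_1,X_2$, with functions identified with their hypographs. Let $L$ have law $\mu=(\mu_1+\mu_2)/2$, and define the bounded process
\[
\varphi_0(\eps)=\ind_I(\eps)\,\frac{d(\mu_1-\mu_2)}{d\mu}(L).
\]
It suffices to show that $X_1^\eps$ and $X_2^\eps$ have the same law for almost every $\eps\in I$, since we can then let $\eps\to r_0$. Below, $h$ is an arbitrary bounded Borel function with compact support in $(0,\infty)$.

\medskip
(a) Write $L=H_g$, and let $H_0=[0,1]^p\times\{0\}$. Let $t_1,t_2,\dots$ be iid uniform on $(0,1)^p$ and independent of $L$. For a finite, possibly empty, set $K\subset\Omega$ put
\[
G_m(K)=H_0\cup[K]\cup V_{t_1}\cup\dots\cup V_{t_m}.
\]
We claim that, for every $m\geq0$, every $K$ and all bounded Borel functions $\phi_i$ on $\Omega$,
\begin{equation}\label{induct}
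\E\Big(\varphi_0(\eps)\prod_{i=1}^m\phi_i\big(t_i,g^\eps(t_i)\big)\,\ind\{K\subset L^\eps\}\,\ind\{L\subset G_m(K)^\eps\}\Big)=0
\quad\text{for a.e. }\eps.
\end{equation}
For $m=0$, the product of the two indicators is $\ind\{\Haus(f,g)\leq\eps\}$, where $f$ is the smallest stick spectrum with $K\subset H_f$. So this case is the hypothesis of the theorem.

Assume (\ref{induct}) for $m$. Applied to $K\cup Z$, it gives (\ref{hyp}) with $G=G_m(K)$ and with $\varphi$ equal to the product of all the factors in (\ref{induct}) but the last. Apply Proposition \ref{key} to $\psi=\phi_{m+1}(z)\,(\theta\cdot e)_+\,h(\eps)$, at first for $\phi_{m+1}$ of bounded support. For fixed $t$, the map $y\mapsto r=d_L(t,y)$ is Lipschitz and non-decreasing from $[0,\infty)$ onto itself. At regular points its derivative is $\n\cdot e$, and $y=g^r(t)$ where this derivative is positive. Changing variables from $y$ to $r$ and using (\ref{strip}), we turn (\ref{front}) into
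\[
\int h(\eps)\,\E\Big(\varphi(\eps)\int_{(0,1)^p}\phi_{m+1}\big(t,g^\eps(t)\big)\,\ind\{L\subset(G\cup V_t)^\eps\}\,dt\Big)d\eps=0.
\]
Dominated convergence removes the restriction on the support of $\phi_{m+1}$. This proves (\ref{induct}) for $m+1$.

Given $\eps_0>0$, split $(0,1)^p$ into $m_0$ cubes of diameter at most $\eps_0$. Take $K=\emptyset$, and let $\phi_1,\dots,\phi_{m_0}$ be the indicators of the cylinders over these cubes. If their product in (\ref{induct}) is non-zero and $\eps>\eps_0$, the last indicator equals $1$. For $i>m_0$ take $\phi_i(t,y)=\int_0^y\chi_i(t,s)\,ds$, with $\chi_i\in C_c(\Omega)$. Integrating out the $t_i$, and recalling that $\eps_0$ is arbitrary, we get
\[
\E\Big(\varphi_0(\eps)\prod_i\int_{H_{g^\eps}}\chi_i\Big)=0\quad\text{for a.e. }\eps,
\]
for any finite list of functions $\chi_i$.

Choose countably many non-negative $\chi\in C_c(\Omega)$ whose sets $\{\chi>0\}$ form a base of $\Omega$. For almost every $\eps\in I$, the bounded variables $\int_{H_{g^\eps}}\chi$ have the same mixed moments under $\mu_1$ and $\mu_2$, and hence the same joint law. The set $H_{g^\eps}$ is the closure of its interior, so these variables tell which open sets it meets. The events of meeting an open set generate the Borel $\sigma$-algebra of $\cK$ \citep{molchanov}. Thus $X_1^\eps$ and $X_2^\eps$ have the same law.

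\medskip
(b) Let $\mathcal A$ be the class of bounded Borel functions $\varphi$ of $(L,\eps)$ such that, for each finite $K\in\cK$,
\[
\E\big(\varphi(\eps)\,\ind\{d_H(K,L)\leq\eps\}\big)=0\quad\text{for a.e. }\eps.
\]
This is a vector space, closed under bounded pointwise limits of sequences, and it contains $\varphi_0$. We claim that
\begin{equation}\label{module}
\varphi\in\mathcal A,\quad\chi\in C_c^\infty(\R^{p+1})\quad\Longrightarrow\quad\varphi(\eps)\int_{L^\eps}\chi\ \in\ \mathcal A.
\end{equation}
Fix $K$. Hypothesis (\ref{hyp}) holds for $G=K$ and the process $\varphi(\eps)\ind\{K\subset L^\eps\}$. For a smooth compactly supported vector field $\Xi$, apply Proposition \ref{key} to
\[
\psi(z,\theta,\eps)=h(\eps)\,\big(\Xi(z)\cdot\theta\big)\,\ind\{z-\eps\theta\in K^\eps\}.
\]
At a regular $z$, the only point of $L$ within distance $r$ of $z$ is $z-r\n$. Therefore $c(\{z\},r)\,\ind\{z-r\n\in K^r\}=\ind\{L\subset K^r\}$, and (\ref{front}) reads
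\[
\E\int h(r)\,\varphi(r)\,\ind\{d_H(K,L)\leq r\}\ \Xi\cdot\nabla d_L\,dz=0.
\]
If $b$ is bounded and Borel, with compact support in $(0,\infty)$, integration by parts against the Lipschitz function $z\mapsto\int_{d_L(z)}^\infty b$ gives
\[
\int b(d_L)\,\Xi\cdot\nabla d_L\,dz=\int b(\eps)\int_{L^\eps}\operatorname{div}\Xi\,dz\,d\eps.
\]
This proves (\ref{module}) for $\chi=\operatorname{div}\Xi$. For general $\chi$, the difference $\chi-\chi(\cdot-a)$ is the divergence of $a\int_0^1\chi(\cdot-sa)\,ds$. Since $L$ is compact, letting $|a|\to\infty$ proves (\ref{module}).

As in (a), $L^\eps$ is the closure of its interior, so the integrals $\int_{L^\eps}\chi$ generate the same $\sigma$-algebra as $L^\eps$. Iterating (\ref{module}) and using the functional monotone class theorem, we get $\varphi_0(\eps)\Phi(L^\eps)\in\mathcal A$ for every bounded Borel function $\Phi$ on $\cK$.

Given $\eps_0>0$, let $\Gamma$ be a lattice with $\Gamma^{\eps_0}=\R^{p+1}$. For $\eps>\eps_0$, the set $\Gamma\cap L^\eps$ is finite and non-empty, and its Hausdorff distance to $L$ is at most $\eps$. For a finite non-empty $K\subset\Gamma$, the function $\varphi_0(\eps)\Phi(L^\eps)\ind\{\Gamma\cap L^\eps=K\}$ belongs to $\mathcal A$. Testing it on the balls centered at $K$ gives
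\[
\E\big(\varphi_0(\eps)\,\Phi(L^\eps)\,\ind\{\Gamma\cap L^\eps=K\}\big)=0\quad\text{for a.e. }\eps>\eps_0.
\]
Sum over the countably many $K$ and let $\eps_0\to0$. We obtain $\E\,\Phi(X_1^\eps)=\E\,\Phi(X_2^\eps)$ for almost every $\eps\in I$. Countably many $\Phi$ determine a law on $\cK$, so the proof is complete.\qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{sharp}}

\medskip
(a) Let $b=\min(r,1/4)$. For $S\subset\{-1,1\}$, let $g_S(1/2+jb)$ equal $1$ for $j\in\{-2,0,2\}$ and $1/2$ for $j\in S$, and let $g_S$ vanish elsewhere. Fix $f\in\cE$ and $\eps\geq r$, and put $\gamma(u)=\sqrt{\eps^2-u^2}$. Then $\Haus(f,g)\leq\eps$ means that $f\leq g^\eps$ and $g\leq f^\eps$, where
\[
f^\eps(t)=\max\{f(s)+\gamma(s-t):s\in[0,1],\ |s-t|\leq\eps\}.
\]
For $0\leq u\leq\eps$ we have $\gamma(u-b)\geq\min(\gamma(u),\gamma(b))\geq\gamma(u)-b$. Each short stick has a tall one at distance $b$ on either side, so $g_S^\eps$ does not depend on $S$. By the same inequality, if $f^\eps(1/2)\geq1$ then $f^\eps(1/2+jb)\geq3/4$ for some $j\in\{-1,1\}$. In that case, adding or removing $j$ does not affect whether $\Haus(f,g_S)\leq\eps$. If $f^\eps(1/2)<1$, no $g_S$ is in the ball. Hence the uniform laws on $\{g_\emptyset,g_{\{-1,1\}}\}$ and on $\{g_{\{-1\}},g_{\{1\}}\}$ give the ball the same mass.

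\medskip
(b) For $n\geq0$ let $m_n=(n+1)^2$. Let $\Gamma_n$ be the graph formed by a clique of $m_n$ vertices, with $m_n$ leaves attached to each of them. Every closed neighborhood in $\Gamma_n$ contains as many leaves as clique vertices. Let $\rho_n$ be the graph distance truncated at $2$. Put $\delta_n=2^{-n}\delta_0$, with $\delta_0>0$ so small that $\sum_n4\delta_n|\Gamma_n|<1$. The product $\prod_n\Gamma_n$ is compact under the metric
\[
\rho(x,x')=\max_n\delta_n\rho_n(x_n,x_n').
\]
A ball with radius in $[\delta_n,2\delta_n)$ fixes the coordinates before $n$, restricts the $n$th to a closed neighborhood, and leaves the others free. For $n=0$ this ball is the whole space.

Give the product the uniform product measure. The $n$th coordinate is a clique vertex with probability $1/(m_n+1)$, so almost surely only finitely many coordinates are. Let $P_0$ and $P_1$ be the conditional laws given that their number is even and odd, respectively. By conditioning on all coordinates but the $n$th, we see that each parity takes half of the mass of each of the balls above. Points are null, so $P_0$ and $P_1$ agree on all balls. They are mutually singular by construction.

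Choose disjoint subintervals of $[0,1]$ indexed by the pairs $(n,v)$, $v\in\Gamma_n$, with lengths $4\delta_n$ and midpoints $t_{n,v}$. Let $g_x(t_{n,v})=\delta_n\rho_n(x_n,v)$, and let $g_x$ vanish elsewhere. Only finitely many sticks exceed any positive level, so $g_x\in\cE$. The stick at $t_{n,v}$ has height at most $2\delta_n$, and all other locations are at least $2\delta_n$ away. Therefore $\Haus(g_x,g_{x'})=\|g_x-g_{x'}\|_\infty=\rho(x,x')$. Take $\mathcal D$ to be the image of this isometry.\qed

\bigskip
\noindent\textbf{Proof of Corollary \ref{cw}}

\medskip
Necessity follows from continuity of the distance. The $f_j$ are dense in $\cE$, as one sees by approximating a hypograph by a finite set of rational points of $\Omega$. So if two laws give the same distribution to $\Haus(f_j,\cdot)$ for every $j$, they do so for every center, and they coincide by Theorem \ref{thm}.

Now suppose that the distances converge. Then $\Haus(f_1,X_n)$ is tight. Closed balls of $\cE$ are compact \citep[Theorem 1(a)]{ccf}, so $X_n$ is tight. By the preceding paragraph, every subsequential limit has the law of $X$.\qed

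\bigskip
\noindent\textbf{Proof of Corollary \ref{test}}

\medskip
An empirical distribution function satisfies $\Prob(\|F_n-F\|_\infty>x)\leq2e^{-2nx^2}$ \citep{massart}, so $\E\|F_n-F\|_\infty\leq\sqrt{\pi/(2n)}$. If $P_0=P_1$, then $\E\Delta_n\leq\sqrt{2\pi/n}$, and Markov's inequality gives the level. If $P_0\neq P_1$, the preceding proof shows that some $\Haus(f_j,\cdot)$ has different laws under $P_0$ and $P_1$. Then $\liminf\Delta_n>0$ almost surely, by the Glivenko--Cantelli theorem.\qed

\bigskip
\noindent\textbf{Proof of Corollary \ref{knn}}

\medskip
Let $Y$ be uniform on $\{0,1\}$ and let $X$ have conditional law $P_Y$, with $P_0,P_1$ from Proposition \ref{sharp}(b). Mutual singularity gives Bayes error $0$. For each $x\in\mathcal D$, the distance from $x$ to a training observation is independent of its label. So, given the test pair $(X,Y)$, the labels of the $k$ nearest neighbors are independent fair coins, and so the predicted label is a fair coin too.\qed

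\end{document}
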